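# The Optimal Number of Rounds for Approximate Distributed Assignment with Price-Vector Messages

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the distributed auction algorithm of Zavlanos, Spesivtsev and Pappas, $n$ agents repeatedly broadcast price vectors to their neighbors and reach an assignment within $n\epsilon$ of the optimum. For benefits in $[0,1]$ and network diameter $\Delta$, their bound is $O(\Delta n^2/\epsilon)$ rounds. We determine how far this can be lowered by any randomized algorithm in which each agent broadcasts $n$ words per round, for $n$ tasks, fixed $\epsilon\le 1/20$ and large $n$. On the worst fixed network of diameter $\Delta\ge3$, the answer is $\Theta(\Delta\log(2+\log n/\log\Delta))$. On dynamic networks that spread information within $\Delta$ rounds, where $3\le\Delta\le n^{0.9}$, it is $\Theta(\Delta\log\log n)$. The main contribution is the lower bound. It is unconditional, and it holds even though one message can carry all the benefits of an agent. In particular, there is a fixed network of diameter three on which $o(\log\log n)$ rounds yield expected benefit $o(n)$ on some instances whose optimum is $(1-o(1))n$. The matching upper bounds come from an auction that adapts a recent streaming algorithm for matchings.**

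## I. INTRODUCTION

In the linear assignment problem, $n$ agents must be given distinct tasks so as to maximize their total benefit. When each agent knows only its own benefits and talks only to its neighbors, time is measured in communication rounds. Zavlanos, Spesivtsev and Pappas [1] adapted the auction algorithm [2], [3] to this setting by letting the agents agree on prices through a maximum update rule. Their algorithm comes within $n\epsilon$ of the optimum, with a bound of $O(\Delta n^2/\epsilon)$ rounds for benefits in $[0,1]$. Other networked methods include consensus-based auctions [4] and distributed simplex and Hungarian algorithms [5], [6]. In this paper, we ask how many rounds the guarantee of [1] requires when messages are as long as a price vector but may contain anything.

Information has to cross the network, so order $\Delta$ rounds are needed. The question is whether a constant number of crossings is enough, and known lower bounds do not decide it. Those of [7]–[9] concern agents that each write a short message on a common board, and those of [10] concern demand queries. Here an agent can send its whole input at once, and a relay can compute on the inputs of many agents. The $\Omega(n^2)$ bound on total communication in [11] is no more than the volume of a single round. The $\Omega(\log\log n)$ pass bound of Assadi, Behnezhad, Konrad, Naidu and Sundaresan [12], which is the closest result to ours, is for graph streams and relies on edge deletions. The recent bound of [13] needs no deletions, but it is $\Omega(\log(1/\epsilon))$ and does not grow with $n$.

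We show that for fixed $\epsilon\le1/20$ and $\Delta\ge 3$, the worst-case number of crossings is of order $\log(2+\log n/\log\Delta)$ on fixed networks. On dynamic networks, where $\Delta\le n^{0.9}$ is the time needed to spread a message, it is of order $\log\log n$. We also obtain tight bounds for longer messages. To our knowledge, these are the first lower bounds for all algorithms in the setting of [1] that exceed $\Delta$ by a factor growing with $n$.

Our hard instances combine two known ideas. One is to hide private tasks among commonly demanded ones [7], [8]. The other is to nest graphs made of many induced matchings [13]–[15]. What is needed in addition is that almost all agents remain useful through $\log\log n$ levels of nesting, without deletions and with every agent knowing all of its own benefits. For the upper bound, the order $\log\log n$ and the use of random greedy independent sets are due to [12], which builds on [16], [17]. We give a short version that uses $n$ words per message, with no further logarithmic factors, and that has the right dependence on bandwidth and delay.

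Section II sets up the model. Section III constructs instances that require many rounds of interaction, and Section IV places them on fixed and dynamic networks. Section V gives an auction that attains the resulting bounds.

## II. PROBLEM FORMULATION

There are $n$ agents and $n$ tasks, both indexed by $[n]=\{1,\dots,n\}$. Agent $i$ knows its index and its *row* of benefits $\beta_{ij}\in[0,1]$, $j\in[n]$. Let $A^\star$ be the largest total benefit of an assignment of distinct tasks to the agents. Logarithms are to base two, and a *word* has $4\lceil\log 2n\rceil$ bits.

In round $t$ the agents form a connected undirected graph $\mathcal G(t)$. Every agent broadcasts one message of at most $bn$ words, where $b\in[n]$, and then receives the messages of its neighbors, labeled by sender. A vector of prices and highest bidders, as in [1], corresponds to constant $b$ when prices are stored to $O(\log n)$ bits. The network is *fixed* if $\mathcal G(t)$ does not depend on $t$.

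*Definition 2.1 (Flooding Time):* A network has flooding time at most $\Delta$ if a message that is forwarded in every round by all who know it reaches all agents within $\Delta$ rounds, from any source and any starting round.

For a fixed network the flooding time is the diameter. For a dynamic network it can be much larger than the diameters of the graphs $\mathcal G(t)$ [18], which are the quantities used in [1]. Section IV shows that those diameters do not control the running time.

*Problem 1 (Approximate Distributed Assignment):* Find the least $T$ for which some algorithm has the following property. For every benefit matrix, with probability at least $2/3$, the agents output distinct tasks of total benefit at least $A^\star-n\epsilon$ after $T$ rounds.

In the lower bounds, the agents may know the whole sequence $\mathcal G(t)$, share random bits, and use unlimited memory and computation. In the upper bounds, they use private random bits and know only $n$, $b$, $\epsilon$, $\Delta$ and whether the network is fixed. All bounds are expressed through

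$$L(d)=\log\Big(2+\frac{\log n}{\log 2d}\Big),\qquad d\ge1 .$$

Thus $L(d)=\Theta(\log\log n)$ for constant $d$, and $L(d)=\Theta(1)$ for $d=n^{\Omega(1)}$. We make no attempt to optimize constants.

## III. INSTANCES THAT REQUIRE INTERACTION

We first set the network aside. Suppose that all benefits are $0$ or $1$, and that the agents are divided among $k$ *players*, each of whom knows the rows of its own agents. In every round of a *protocol*, the players simultaneously write on a common board. Each message is a function of the player's rows and of the earlier rounds. At the end a matching determined by the board is *reported*, and it must consist of pairs of benefit $1$.

Our building block is a family of translations of a box. It belongs to the line of induced-matching constructions in [19]–[21]. The point is that each translation matches the whole box, and all other translations interfere with it only at a small exceptional set.

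*Lemma 3.1:* Let $C\ge256$ and $h\ge C^8$ be integers, and let $U=[C^2]^h$. There are a set $S\subseteq\{0,\dots,C-1\}^h$ with $|S|\ge C^{h/4}$, and sets $E_x\subseteq U$ with $|E_x|\le2^{-C}|U|$ for $x\in S$, with the following property. If $a+s=a'+x$, where $a,a'\in U$ and $s,x\in S$ are distinct, then $a\in E_x$ or $a'\in E_x$.

*Proof:* At most $2^hC^{h/2}$ vectors lie within Hamming distance $h/2$ of a given one. A greedy choice therefore gives $C^{h/2}2^{-h}$ vectors at pairwise Hamming distance at least $h/2$. Their squared norms take at most $hC^2$ values. Let $S$ be a largest class of equal norm, so that $|S|\ge C^{h/2}2^{-h}/(hC^2)\ge C^{h/4}$.

Let $\bar a$ be the center of $U$, and put $E_x=\{a\in U:|\langle x,a-\bar a\rangle|\ge h/8\}$. For uniform $a$, this inner product is a sum of $h$ independent centered terms, each confined to an interval of length $C^3$. Hoeffding's inequality gives

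$$|E_x|/|U|\le2\exp\big(-h/(32C^6)\big)\le2^{-C}.$$

Finally, $a+s=a'+x$ implies $\langle x,a-a'\rangle=\langle x,x-s\rangle=\|x-s\|^2/2\ge h/4$. Hence $a$ and $a'$ cannot both lie outside $E_x$. ■

For the rest of this section, $n$ exceeds a sufficiently large absolute constant, and $d\ge1$ is such that $r=\lfloor L(d)/200\rfloor\ge1$. Put

$$C=\lceil(\log n)^{1/10}\rceil,\qquad\delta=2^{-C},\qquad h=\max\Big\{C^8,\Big\lceil\frac{32\log d}{\log C}\Big\rceil\Big\}.$$

We claim that

$$17^r\le C,\qquad C^{17^rh}\le n^{1/100},\qquad d\le C^{h/32}.\tag{1}$$

The last inequality is immediate. For the others, let $\rho=\log n/\log2d$, so that $2^{200}-2\le\rho\le\log n$ and $17^r\le(2+\rho)^{1/40}$. This gives the first inequality. Since $h\log C\le(\log n)^{0.9}+32(\log n)/\rho$, it also gives the second. Note that $\delta=n^{-o(1)}$ and $r\delta=o(1)$.

For $j\in[r]$, let $U_j$ and $S_j$ be given by Lemma 3.1 in dimension $h_j=17^{r-j}h$. Let $U_j^+=[C^2+C]^{h_j}$, which contains $U_j+S_j$, and set

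$$w_j=\Big\lceil\frac{|U_j^+|}{\delta|U_j|}\Big\rceil\le2^{C+1}e^{h_j/C}\le2^{2h_j/C}.$$

We define random instances $I_{r+1},I_r,\dots,I_1$, where $I_j$ has $n_j$ agents and $m_j$ tasks. The instance $I_{r+1}$ has one player, one agent and one task. Its benefit is a random bit that equals $1$ with probability $1-\delta$. The instance $I_j$ is built from $I_{j+1}$ as follows.

1. There are $w_j$ *teams* $u\in[w_j]$, each with its own copy of the players of $I_{j+1}$. For every $a\in U_j$, team $u$ holds a block $(u,a)$ of $n_{j+1}$ agents, divided among its players as in $I_{j+1}$.
2. There are $|U_j^+|+w_j|U_j|$ blocks of $m_{j+1}$ tasks. Draw a uniform bijection $\pi$ from the disjoint union of $U_j^+$ and $[w_j]\times U_j$ to these blocks.
3. For every team, independently draw a uniform *pointer* $x_u\in S_j$. Define its *labeling* on $U_j^+$ by
$$\lambda_u(y)=\begin{cases}\pi(u,y-x_u)&\text{if }y-x_u\in U_j,\\ \pi(y)&\text{otherwise.}\end{cases}$$
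4. For every $u\in[w_j]$, $a\in U_j$ and $s\in S_j$, place an independent copy of $I_{j+1}$ between the agent block $(u,a)$ and the task block $\lambda_u(a+s)$. This copy is *selected* if $s=x_u$. All remaining benefits are zero.

Whatever the value of $x_u$, the labeling $\lambda_u$ is a uniform injection. So $\lambda_u$ is independent of $x_u$, and a team cannot tell on its own which of its copies are selected.

Since $\sum_jh_j\le17^rh/16$, (1) shows that the number of players in $I_1$ is

$$k=\prod_jw_j\le2^{h/8}\le n^{1/100}.$$

Moreover, $n_1=k\prod_j|U_j|\le n^{1/50}$ and $n_1\le m_1\le(1+\delta)^rn_1$. The final instance consists of $P=\lfloor(1-\delta)n/m_1\rfloor$ independent disjoint copies of $I_1$, held by the same $k$ players and padded with zeros to size $n\times n$. It has $n'=Pn_1=(1-o(1))n$ *active* agents. The other agents, at least $\delta n$ of them, are *spare* and have zero rows.

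Call an agent–task pair *selected* if it is a copy of $I_{r+1}$ reached through selected copies at all levels. These pairs are the only ones that matter.

*Lemma 3.2:* The selected pairs form a matching that covers all active agents, and $\mathbb E A^\star\ge(1-\delta)n'$. There is a set of at most $3r\delta n$ agents and tasks that meets every unselected pair of benefit $1$.

*Proof:* The selected copy on the agent block $(u,a)$ uses the task block $\pi(u,a)$, and these blocks are distinct. The matching claim follows by induction. The bits are independent of the pointers, which gives the bound on $\mathbb EA^\star$.

Consider an unselected copy $(u,a,s)$ in $I_j$. If $a+s-x_u\notin U_j$, its task block is one of the $|U_j^+|\le\delta w_j|U_j|$ blocks $\pi(y)$. Otherwise $a+s=a'+x_u$ for some $a'\in U_j$, and its task block is $\pi(u,a')$. By Lemma 3.1, $a$ or $a'$ lies in $E_{x_u}$. Hence at most $3\delta w_j|U_j|$ blocks, each of size at most $m_{j+1}$, meet all pairs in the unselected copies.

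We treat the selected copies recursively. The size $\kappa_j$ of the resulting set satisfies $\kappa_{r+1}=0$ and $\kappa_j\le w_j|U_j|(3\delta m_{j+1}+\kappa_{j+1})$. Since $m_j\ge w_j|U_j|m_{j+1}$, we get $\kappa_1\le3r\delta m_1$. Finally, $Pm_1\le n$. ■

The next lemma shows that a round of communication uncovers at most one more level of pointers. Its level-by-level accounting is in the spirit of the second proof in [13]. Here, however, the inputs of the players are correlated, and no single player is handed a pointer.

*Lemma 3.3:* In any $r$-round protocol in which every player writes at most $dn\log^2n$ bits per round, the expected number of selected pairs reported is at most $r\delta n$.

*Proof:* Pad the messages to a common length, so that the board holds $Q\le2rkdn\log^2n$ bits. Let $\Pi_j$ be the board after $j$ rounds.

View the instance as a forest. A node of depth $j$ is a sequence

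$$v=(a_0;\,u_1,a_1,s_1;\,\dots;\,u_j,a_j,s_j),\qquad a_0\in[P],$$

and names a copy of $I_{j+1}$. Its *data* are the pointers $x_{v,u}$ and labelings $\lambda_{v,u}$ of that copy if $j<r$, and its bit if $j=r$. The data of different nodes are independent.

Fix a player $(u_1,\dots,u_r)$. Let $\mathcal T_j$ be the set of players whose names begin with $u_1,\dots,u_j$, and let $\mathcal V_j$ be the set of nodes of depth $j$ with these team indices. For $v\in\mathcal V_j$, let $Y_v=x_{v,u_{j+1}}$ if $j<r$, and let $Y_v$ be the bit of $v$ if $j=r$. Define the following collections of data.

- $H_j$ is the data of all nodes of depth less than $j$.
- $F_j$ is the data of the nodes in $\mathcal V_j$ and of all their descendants.
- $W_j$ consists of $F_{j+1}$ and the labelings $\lambda_{v,u_{j+1}}$, $v\in\mathcal V_j$. It is a part of $F_j$. We take $W_r$ to be empty.
- $\Gamma_j$ consists of the labelings $\lambda_{v,u_{i+1}}$ with $i<j$ and $v\in\mathcal V_i$.

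Put $D_j=(H_j,W_j)$. The construction has two properties.

(P1) Given $D_j$, the variables $Y_v$, $v\in\mathcal V_j$, are independent and have their prior distributions. This is because a labeling is independent of the pointer of the same team.

(P2) For $j\ge1$, the rows of the players in $\mathcal T_j$ are determined by $(\Gamma_j,F_j)$, which is determined by $D_{j-1}$. The rows of the other players are determined by the data outside $F_j$.

For $v\in\mathcal V_j$, let $f_j(v)$ be the total variation distance between the conditional law of $Y_v$ given $(D_j,\Pi_j)$ and its prior law. By (P1), $f_0=0$. By Pinsker's inequality and (P1),

$$\sum_{v\in\mathcal V_j}\mathbb E f_j(v)^2\le\sum_{v\in\mathcal V_j}I(Y_v;\Pi_j\mid D_j)\le I\big((Y_v)_{v\in\mathcal V_j};\Pi_j\mid D_j\big)\le Q.\tag{2}$$

We claim that, for $j\ge1$, every $f_j(v)$ is already determined by $(D_{j-1},\Pi_{j-1})$.

Let $O$ be the data outside $F_j$. It contains $H_j$ and $\Gamma_j$, and it is independent of $F_j$. A given value of $\Pi_j$ occurs exactly when every player, shown the earlier rounds of that value, would write what it records. By (P2), for the players outside $\mathcal T_j$ this is a condition on $O$ alone. For the players in $\mathcal T_j$, it is a condition on $F_j$ that is specified by $\Gamma_j$, $\Pi_{j-1}$ and their own messages in round $j$. Therefore the law of $F_j$ given $(O,W_j,\Pi_j)$ is its prior law, conditioned on $W_j$ and on this last condition. It depends only on

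$$\big(\Gamma_j,\ W_j,\ \Pi_{j-1},\ \text{the messages of }\mathcal T_j\text{ in round }j\big).$$

This tuple is a function of $(D_j,\Pi_j)$, so the same law is the law of $F_j$ given $(D_j,\Pi_j)$. By (P2), the tuple is also a function of $(D_{j-1},\Pi_{j-1})$. The claim follows.

An agent of our player is a sequence $(a_0,\dots,a_r)$. Its selected pair is reached along the path

$$V_0=(a_0),\qquad V_j=(V_{j-1};\,u_j,a_j,Y_{V_{j-1}}),$$

and $V_j$ is determined by $H_j$. Let $\eta_j$ be the average of $\mathbb Ef_j(V_j)$ over the agents of the player.

Condition on $(D_{j-1},\Pi_{j-1})$. This fixes $V_{j-1}$ and, by the claim, all the numbers $f_j(v)\in[0,1]$. The pointer $Y_{V_{j-1}}$ is then at distance $f_{j-1}(V_{j-1})$ from uniform. Hence

$$\mathbb Ef_j(V_j)\le\mathbb Ef_{j-1}(V_{j-1})+\mathbb E\,\frac1{|S_j|}\sum_{s\in S_j}f_j(V_{j-1};u_j,a_j,s).$$

As $(a_0,\dots,a_j,s)$ varies, the last term runs through $N_j=P|U_1|\cdots|U_j||S_j|$ distinct nodes of $\mathcal V_j$. The Cauchy–Schwarz inequality and (2) give

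$$\eta_j\le\eta_{j-1}+\sqrt{Q/N_j}.$$

Now $\prod_{i>j}|U_i|\le C^{h_j/8}$ and $|S_j|\ge C^{h_j/4}$, so $N_j\ge(n'/k)C^{h/8}$. Using $n'\ge n/2$, $k\le2^{h/8}$ and (1), we obtain

$$Q/N_j\le4r(\log^2n)\,2^{h/4}\,C^{-3h/32}\le2^{-h}\le\delta^4 .$$

Thus $\eta_r\le r\delta^2$.

Whether an agent's selected pair is reported is determined by $(D_r,\Pi_r)$. If it is reported, its bit equals $1$ with certainty, and so $f_r(V_r)=\delta$. The expected fraction of the player's agents whose selected pair is reported is therefore at most $\eta_r/\delta\le r\delta$. Summing over the players completes the proof. ■

The two lemmas combine as follows.

*Theorem 3.4:* Let $n$ be sufficiently large and $r=\lfloor L(d)/200\rfloor\ge1$. The random instance above has $\mathbb EA^\star=(1-o(1))n$. Every $r$-round protocol with at most $dn\log^2n$ bits per player and round reports a matching of expected size at most $4r\delta n=o(n)$.

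*Proof:* By Lemma 3.2, the matching contains at most $3r\delta n$ unselected pairs. Lemma 3.3 bounds the selected ones. ■

## IV. THE EFFECT OF THE NETWORK TOPOLOGY

We now build networks in which a round of a protocol costs order $\Delta$ rounds of communication. We count the benefit of an algorithm as zero whenever its outputs are not distinct. Since we bound the expected benefit on a random instance, we may fix the random bits of the algorithm. The state of a spare agent is then a known function of the messages it has received.

In both constructions, the players simulate the network using $r-1$ rounds of the board. In the last round they write those output pairs of their active agents that have benefit $1$. These pairs are reported if they form a matching, and otherwise the empty matching is reported. The expected benefit of the algorithm is then bounded by Theorem 3.4.

*Proposition 4.1 (Fixed Networks):* Let $n$ be sufficiently large, $\Delta\ge3$ and $r=\lfloor L(b\Delta)/200\rfloor\ge1$. There is a fixed network of diameter $\Delta$ on which every algorithm with at most $(r-1)(\Delta-2)$ rounds has expected benefit $o(n)$ on the instance of Theorem 3.4 with $d=b\Delta$.

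*Proof:* Let $\ell=\Delta-2$. Give each player a spare agent as its *hub*, and attach the player's active agents to the hub as leaves. Connect the hubs through spare agents, as follows.

- If $\ell$ is even, join every hub to a common center by a path of $\ell/2$ links.
- If $\ell$ is odd, start a path of $(\ell-1)/2$ links at every hub, and join the far ends in a clique.

By (1), this uses at most $k\Delta\le n^{1/50}\le\delta n$ spare agents. Attach the unused ones as leaves of one hub. Any two hubs are at distance $\ell$, and the diameter is $\Delta$.

Divide time into periods of $\ell$ rounds. A message sent by one hub in round $t$ cannot affect a message of another hub before round $t+\ell$. So a player who knows the messages of all hubs in earlier periods can compute the behavior of its own hub and leaves throughout the current period. It then writes the $\ell$ messages of its hub on the board, which takes at most $dn\log^2n$ bits. Each period thus costs one round of the protocol. ■

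On a fixed network an agent can keep sending while it waits for a reply, and this is why $d=b\Delta$ appears above. A dynamic network can remove this advantage.

*Proposition 4.2 (Dynamic Networks):* Let $n$ be sufficiently large, $5\le\Delta\le n^{0.9}$ and $r=\lfloor L(b)/200\rfloor\ge1$. There is a dynamic network of flooding time at most $\Delta$, in which every $\mathcal G(t)$ has diameter three, with the following property. Every algorithm with at most $\lfloor(r-1)/2\rfloor(\Delta-2)$ rounds has expected benefit $o(n)$ on the instance of Theorem 3.4 with $d=b$.

*Proof:* Divide all agents into $k$ clusters. Each cluster contains the active agents of one player and at least $r\Delta$ spare agents, which is possible because $kr\Delta\le\delta n$. In every round, each cluster is a star, and the $k$ centers form a clique.

The centers change in periods of $\ell=\Delta-2$ rounds. In each of the first $\ell-2$ rounds of a period, every cluster takes as its center a spare agent that has never been a center. The last of these remains the center for the other two rounds. After $r$ periods the network stops changing. Any $\ell+2$ consecutive rounds include three consecutive rounds with the same graph, so the flooding time is at most $\Delta$.

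The players keep track of the messages of all centers. From these and its rows, each player can compute the states of all agents in its cluster. A spare agent that has never been a center has heard only from centers. The message it sends in its first round as a center is therefore known to every player in advance.

Consequently, only the last two rounds of a period require any writing. In each of them, every player writes the one message of its center, which takes at most $bn\log^2n$ bits. Each period thus costs two rounds of the protocol. ■

When $L$ is bounded, the following elementary bound is enough.

*Proposition 4.3:* Let $\epsilon\le1/20$, let $n$ be sufficiently large, and let $3\le\Delta\le n-1$. On some fixed network of diameter $\Delta$, Problem 1 requires at least $\Delta/3$ rounds.

*Proof:* Take a path of $\Delta-1$ agents, and attach the others as leaves to its two ends, as evenly as possible. List the agents from left to right. Let the left and right groups be the first and last $s=\lfloor n/3\rfloor$ agents. Each end has at least $(n-\Delta)/2$ leaves, so each group contains at most $n/3-(n-\Delta)/2\le\Delta/3$ agents of the path. The groups are therefore at distance at least $\Delta/3$.

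For $i\in[s]$, the $i$th right agent has benefit $1/2$ for task $i$, and the $i$th left agent has benefit $\theta\in\{0,1\}$ for it. All other benefits are zero. Let $Z$ be the number of right agents that output their task of benefit $1/2$. With fewer than $\Delta/3$ rounds, the law of $Z$ does not depend on $\theta$.

Success requires $Z\ge s-2n\epsilon$ when $\theta=0$, and $Z\le2n\epsilon$ when $\theta=1$. These events are disjoint, so they cannot both have probability at least $2/3$. ■

*Theorem 4.4:* There is an absolute constant $c>0$ such that the following holds for $\epsilon\le1/20$, all sufficiently large $n$, and all $b\in[n]$.

(a) If $3\le\Delta\le n-1$, then Problem 1 requires $c\,\Delta L(b\Delta)$ rounds on some fixed network of diameter $\Delta$.

(b) If $3\le\Delta\le n^{0.9}$, then it requires $c\,\Delta L(b)$ rounds on some dynamic network of flooding time at most $\Delta$.

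*Proof:* An algorithm that solves Problem 1 has expected benefit at least $\frac23(\mathbb EA^\star-n\epsilon)$ on any random instance. On the instance of Theorem 3.4 this is $\Omega(n)$. If the relevant value of $L$ is at least $1000$, then $r\ge5$, and the bounds follow from Propositions 4.1 and 4.2. Otherwise they follow from Proposition 4.3. For $\Delta\in\{3,4\}$, part (b) follows from part (a), since $L(b\Delta)=\Theta(L(b))$. ■

Only Proposition 4.3 needs $\epsilon$ to be small. Once the relevant value of $L$ is at least $1000$, Theorem 4.4 holds for every fixed $\epsilon<1$.

## V. AN AUCTION THAT ATTAINS THE BOUNDS

Throughout this section, $d=b\Delta$ on a fixed network of diameter at most $\Delta$, and $d=b$ on a dynamic network of flooding time at most $\Delta$. We use two communication primitives. The first is the update rule of [1], which gives all agents the coordinatewise maximum, or minimum, of their $n$-word vectors in $\Delta$ rounds. The second *gathers* a set of one-word items, by a standard pipelining argument [22].

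*Lemma 5.1:* If every agent holds a set of one-word items, then all agents can learn their union $J$ in $O(\Delta(1+|J|/(dn)))$ rounds.

*Proof:* It suffices to deliver the $dn$ largest undelivered items to everyone in $O(\Delta)$ rounds, and to repeat until fewer than $dn$ arrive.

On a dynamic network, every agent broadcasts the $bn$ largest undelivered items it has seen, for $\Delta$ rounds. Each of the $bn$ largest overall is forwarded by all who know it, so it reaches everyone.

On a fixed network, build a breadth-first tree from agent 1 in $O(\Delta)$ rounds. For $i\in[\Delta]$, an agent at depth $e$ sends in round $\Delta-e+i$ the $i$th group of $bn$ largest undelivered items of its subtree. This group is determined by its own items and the first $i$ groups of its children, which have already arrived. The root then sends its $\Delta$ groups down the tree, one after another. ■

The next result is a variant of the reduction in [12] from matchings to random greedy independent sets. The bound on the cover is due to Veldt [17], and the use of batches is due to [16]. Weighting each edge by its lifetime lets us avoid computing degrees. We write $\mu$ for the size of a maximum matching.

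*Proposition 5.2:* Consider a bipartite graph between agents and tasks in which every agent knows its own edges. In $O(\Delta L(d))$ expected rounds, all agents can learn a matching $M$ and a vertex cover $Z$ with $\mathbb E|M|\ge\mu/32$ and $\mathbb E|Z|\le2\mu$.

*Proof:* Agent 1 draws a uniform order of the $N=2n$ vertices and announces it. Initially all vertices are live. Step $t$ examines the $t$th vertex. If that vertex is live, it is *picked*, its live neighbors are put in $Z$, and it and these neighbors are removed. The picked vertices are independent, so $Z$ is a vertex cover.

Let $\mathcal E_t$ be the set of edges with both ends live after $t$ steps, and let $\deg_t(v)$ be the degree of $v$ in $\mathcal E_t$. Put

$$X_v=\sum_{t=0}^{N-1}\frac{\deg_t(v)}{N-t}.$$

The term with index $t$ is the conditional probability, given the first $t$ steps, that $v$ joins $Z$ at step $t+1$. Hence $\mathbb EX_v=\Pr(v\in Z)\le1$. For the same reason, given the first $t$ steps, the sum of the terms from $t$ on has conditional expectation at most $1$. Expanding the square gives $\mathbb EX_v^2\le2\,\mathbb EX_v$.

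The edge weights $\mathbb E\sum_{t:\,e\in\mathcal E_t}1/(N-t)$ form a fractional matching of value $\mathbb E|Z|/2$. Since the graph is bipartite, $\mathbb E|Z|\le2\mu$. We also obtain

$$\sum_{t}\mathbb E|\mathcal E_t|\le N\,\mathbb E|Z|/2\le N^2/2.\tag{3}$$

Suppose that all removal times are known. For every $t$ and every $e\in\mathcal E_t$, the agent of $e$ independently puts a mark on $e$ with probability $1/(8(N-t))$. The marked edges, $O(n)$ in expectation, are gathered, and $M$ is a maximum matching among them, chosen by a common rule.

Let $R_v$ count the marks at $v$. Given the order, $R_v$ has mean $X_v/8$, and $R_v(R_v-1)$ has mean at most $X_v^2/64$. The marks that share no vertex with another mark form a matching. Therefore

$$\mathbb E|M|\ge\sum_v\mathbb E\Big[\frac{R_v}2-R_v(R_v-1)\Big]\ge\Big(\frac1{16}-\frac1{32}\Big)\mathbb E|Z|\ge\frac\mu{32}.$$

It remains to compute the removal times. Process the steps in batches $(t_i,t_{i+1}]$, where

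$$t_0=0,\qquad t_1=1,\qquad t_{i+1}=\min\{N,\lfloor\sqrt{8dNt_i}\rfloor\}\quad(i\ge1).$$

Until $N$ is reached, we have $t_{i+1}\ge2t_i$ and $4dN/t_{i+1}\le(4dN/t_i)^{1/2}$. So there are $O(L(d))$ batches.

For each batch, gather the edges of $\mathcal E_{t_i}$ with both ends in the batch. Everyone can then determine which of its vertices are picked. Each agent finds its own removal time from its edges, and these times are gathered. A live task that is not picked is removed at the first position of a picked neighbor, if there is one. A single coordinatewise minimum finds these positions for all tasks.

The first batch contains no edge. For $i\ge1$, given the first $t_i$ steps, an edge of $\mathcal E_{t_i}$ has both ends in the next batch with probability at most $(t_{i+1}/N)^2\le8dt_i/N$. Since $t_i\ge2t_{i-1}$ and the sets $\mathcal E_t$ decrease,

$$t_i|\mathcal E_{t_i}|\le2\sum_{t_{i-1}\le t<t_i}|\mathcal E_t|.$$

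By (3), the expected number of edges gathered in all batches together is at most $8dN$. Lemma 5.1 now gives the running time. ■

Repeating this procedure gives a matching that is maximal up to a few vertices.

*Corollary 5.3:* Let $0<\gamma\le1/2$. In $O(\Delta L(d)\log(1/\gamma))$ expected rounds, all agents can learn a matching and a set of at most $\gamma n$ vertices that meets every edge with both ends unmatched.

*Proof:* Apply Proposition 5.2, keep the matching, delete its vertices, and repeat until the returned cover has size at most $\gamma n$. Deleting the vertices of a matching $M$ lowers $\mu$ by at least $|M|$. Before the $i$th call we therefore have $\mathbb E\mu\le(31/32)^{i-1}n$. By Markov's inequality, more than $i$ calls are needed with probability at most $2(31/32)^{i-1}/\gamma$. The expected number of calls is thus $O(\log(1/\gamma))$. ■

We use Corollary 5.3 to settle many bids at once, as Assadi, Liu and Tarjan [23] do with maximal matchings. Let $K=\lceil5/\epsilon\rceil$ and $\hat\beta_{ij}=\lfloor K\beta_{ij}\rfloor$. All agents keep the same partial assignment, initially empty. They also keep the same prices $p_j$, initially $0$, and the same target net values $q_i$, initially $K$. A *bidder* is an unassigned agent with $q_i>0$.

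**Algorithm 1** Auction Iteration

> **Require:** More than $n/K$ bidders.
>
> 1: Join each bidder $i$ to the tasks $j$ with $\hat\beta_{ij}-p_j\ge q_i$.
>
> 2: Apply Corollary 5.3 to this graph with $\gamma=K^{-3}$, obtaining a matching $M$ and a set $Z$.
>
> 3: For each $(i,j)\in M$, give task $j$ to agent $i$, release its previous owner, and increase $p_j$ by $1$.
>
> 4: For each bidder $i$ of line 1 that is not in $M$, decrease $q_i$ by $1$.

The iteration is repeated as long as its requirement holds. The unassigned agents then take the unassigned tasks in order of index. Only line 2 involves communication.

*Theorem 5.4:* For $0<\epsilon\le1$, the auction always returns an assignment within $n\epsilon$ of the optimum. Its expected number of rounds is $O(\epsilon^{-2}\log(2/\epsilon)\,\Delta L(d))$.

*Proof:* A price is raised only when it is below $K$, and the targets stay nonnegative. So $\sum_jp_j+\sum_i(K-q_i)\le2Kn$. Each iteration increases this sum by the number of bidders, which exceeds $n/K$. There are therefore at most $2K^2$ iterations, which gives the running time. The union $Z^\star$ of all the sets $Z$ has at most $2n/K$ elements.

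For $i,j\notin Z^\star$, the inequality $\hat\beta_{ij}\le q_i+p_j$ holds initially and is preserved. Indeed, suppose that $q_i$ decreases. If $(i,j)$ was not an edge in line 1, the inequality had slack at least $1$. If it was an edge, then $j$ is matched in $M$, so $p_j$ increases. Hence, at termination, every assignment has rounded benefit at most

$$\sum_iq_i+\sum_jp_j+K|Z^\star|\le\sum_iq_i+\sum_jp_j+2n.$$

Every pair assigned in line 3 satisfies $\hat\beta_{ij}\ge q_i+p_j-1$ for as long as it lasts. Unassigned tasks have price zero. The targets of the unassigned agents sum to at most $n$ when the iterations stop. The returned assignment thus has rounded benefit at least $\sum_iq_i+\sum_jp_j-2n$. Rounding loses at most $n$ more, so the total loss in the original units is at most $5n/K\le n\epsilon$. ■

By Markov's inequality, stopping the auction at three times the bound on its expected running time solves Problem 1. Together with Theorem 4.4, this gives the result announced in Section I.

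*Corollary 5.5:* Fix $0<\epsilon\le1/20$, let $n$ be sufficiently large, and let $b\in[n]$. The worst-case number of rounds for Problem 1 is

- $\Theta(\Delta L(b\Delta))$ on fixed networks of diameter $\Delta$, for $3\le\Delta\le n-1$;
- $\Theta(\Delta L(b))$ on dynamic networks of flooding time at most $\Delta$, for $3\le\Delta\le n^{0.9}$.

Observe that the two extreme topologies simulated in [1] do not show the additional factor. On the complete graph, one round suffices to exchange all rounded rows. On the line, $L(b\Delta)$ is constant. The cost appears on networks of small diameter in which large groups of agents share a relay.

## VI. CONCLUSIONS

We determined, up to constant factors and for fixed small $\epsilon$, how many rounds are needed in the worst case to come within $n\epsilon$ of an optimal assignment with messages the size of a price vector. The factor $n^2$ in the bound of [1] can be reduced to $\log\log n$. No algorithm can reduce it further on dynamic networks with $3\le\Delta\le n^{0.9}$. On fixed networks, pipelining gives one more improvement, to $\log(2+\log n/\log\Delta)$, and this too is optimal for $\Delta\ge3$.

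Unlike the algorithm of [1], our auction is randomized, and it does not provide $\epsilon$-complementary slackness for every agent. The lower bounds apply to algorithms with these stronger properties as well, but we do not claim that they are tight for them. We also leave open the optimal dependence on $\epsilon$ and the case of diameter two.
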